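\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal Error Exponents of Score Based One-Sample Tests with an Exact Level Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu, Chen, Chen, and Yang showed that Kernel Stein Discrepancy (KSD) based tests attain the optimal type-II error exponent $D(P\|Q)$ under an asymptotic level constraint. We determine how far this constraint can be strengthened. We consider all tests on $\R^d$ that access the model $P$ only through its score at the $m$ observations and, optionally, at $O(m)$ draws from $P$. Level $\alpha$ is required for every log-concave model whose score is $L_m$-Lipschitz, where $L_m\to\infty$. For a fixed such model and an alternative $Q$ with a density and finite divergence, we identify the optimal exponent for all but countably many $\alpha$. It is the least divergence over restrictions of $P$ to convex sets, subject to an explicit bound on their boundary measure. The exponent $D(P\|Q)$ is universally attainable if and only if $L_m=o(m^2)$, and a quadratic-time KSD test with clipped scores then attains it. When $L_m$ is of order $m^2$, the optimum can depend on $\alpha$. With no known Lipschitz bound and no draws, the optimum for a large Gaussian shift $\mu$ is $\log\mu+O(1)$ instead of $\mu^2/2$. If log-concavity is dropped and $L_m/m^2\to\infty$, the scores do not improve on the two-sample exponent.
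\end{abstract}

\section{Introduction}

This paper concerns one-sample testing for models that are known only through their score. Given an i.i.d.\ sample $y^m$ from an unknown distribution $Q$, the task is to decide between $H_0:P=Q$ and $H_1:P\ne Q$. By the Chernoff-Stein lemma, the type-II error exponent of a level $\alpha$ test is at most the Kullback-Leibler Divergence (KLD) $D(P\|Q)$. If $P$ is fully available, this value can be reached without knowing $Q$, on finite alphabets \cite{Hoeffding} and on general spaces \cite{Barron}.

Zhu, Chen, Chen, and Yang \cite{Zhu} proved that three kernel tests reach it. The first uses the Maximum Mean Discrepancy (MMD) \cite{Gretton} and needs integrals with respect to $P$. The second replaces the integrals by $n$ draws from $P$, with $n/m\to\infty$. The third uses the Kernel Stein Discrepancy (KSD) \cite{Chwialkowski,LiuLeeJordan,Gorham} and needs only the score $s_p=\nabla\log p$ at the observations, which makes it the natural choice for unnormalized models. Its guarantee is weaker, however. The first two tests have level $\alpha$ at every sample size, while the third has level $\alpha$ only in the limit, separately for each model \cite[Theorem~7]{Zhu}.

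It is natural to ask whether this gap can be closed by a better threshold, kernel, or statistic. Later work has found second-order terms on finite alphabets \cite{Harsha1,Harsha2}, minimax separation rates for regularized KSD tests \cite{Hagrass}, and KSD tests with finite sample validity when bounds on the Stein kernel are supplied \cite{Martinez}. We know of no earlier converse, sharper than the Chernoff-Stein lemma, for the error exponent of tests that see only scores. We prove such a converse together with matching achievability results.

\subsection{Contributions}

Fix the dimension $d$, a log-concave model $P$ with Lipschitz score, and an alternative $Q$ with a density and $D(P\|Q)<\infty$. The test sees the $m$ observations, $n$ draws from $P$, and the score at these points, where $n/m\to\rho\in[0,\infty)$. It must have level $\alpha$ for all log-concave models with $L_m$-Lipschitz score, where $L_m\to\infty$ and $\sqrt{L_m}/(n+m)\to\ell\in[0,\infty]$. We show that the optimal exponent is
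\[
\inf\left\{D(P_K\|Q)+\rho D(P_K\|P):\ K\text{ convex},\ \frac{\int_{\partial K}p}{P(K)}\le\ell\sqrt{\frac2\pi}\,\log\frac1\alpha\right\},
\]
where $P_K$ is $P$ conditioned on $K$. When $0<\ell<\infty$, countably many values of $\alpha$ may have to be excluded. A single test attains this exponent for all $P$ and $Q$.

It follows that $D(P\|Q)$ is universally attainable exactly when $L_m=o(m^2)$. In that regime a quadratic-time KSD test attains it, even without log-concavity. Outside that regime, any score based test that attains $D(P\|Q)$ for one pair of shifted standard Gaussians has a worst-case type-I error probability with limit superior one, and $O(m)$ draws from $P$ do not change this. Thus, without further information on the model, the asymptotic level of \cite[Theorem~7]{Zhu} cannot be made exact, and the condition $n/m\to\infty$ of \cite[Theorem~6]{Zhu} cannot be relaxed to $n=O(m)$ by using scores. Finally, if validity is required without log-concavity and $\ell=\infty$, we show that the optimal exponent is that of a two-sample test which ignores the scores.

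The converse hides the boundary of $K$ in a layer that the sample misses with probability larger than $\alpha$. Achievability rests on a sharp inequality showing that clipping a Lipschitz score can bias Stein's identity only in proportion to the probability of clipping, up to a lower order term.

\subsection{Paper Organization}

Section~\ref{sec:problem} defines the class of tests and reviews related results. Section~\ref{sec:prelim} collects four lemmas. Section~\ref{sec:lc} derives the optimal exponent for log-concave models, and Section~\ref{sec:lip} treats general models with Lipschitz score. Section~\ref{sec:conclusion} concludes.

Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $t_+=\max\{t,0\}$ and $[t]_\tau=\max\{-\tau,\min\{t,\tau\}\}$, the latter coordinatewise for vectors. The standard normal density and tail are $\phi$ and $\bar\Phi$, and $c_0\coloneqq\sqrt{2/\pi}$.

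\section{Problem Statement}
\label{sec:problem}

\subsection{Score Based Tests}

For $0<L<\infty$, let $\mathcal S_L$ be the set of distributions on $\R^d$ with a positive $C^1$ density whose score is $L$-Lipschitz. Let $\mathcal C_L$ consist of its log-concave members. The unions over all finite $L$ are denoted by $\mathcal S_\infty$ and $\mathcal C_\infty$.

Let $y^m$ i.i.d.\ $\sim Q$ and $x^n$ i.i.d.\ $\sim P$ be independent, with empirical measures $\hat Q_m$ and $\hat P_n$. The number $n$ depends on $m$ and may be zero. Put $N=n+m$ and $z^N=(x^n,y^m)$.

\begin{definition}
A \emph{score based test} is a sequence of measurable functions $T_m:(\R^d\times\R^d)^N\to[0,1]$ that do not depend on $P$ or $Q$. It accepts $H_0$ with probability $T_m\big((z_i,s_p(z_i))_{i\le N}\big)$.
\end{definition}

The definition covers the KSD tests of \cite{Zhu,Chwialkowski,LiuLeeJordan}, including bootstrap thresholds and kernels selected from the data. Let $\beta_m(P,Q)$ be the overall probability of acceptance and let $\alpha_m(P)=1-\beta_m(P,P)$.

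Fix $\alpha\in(0,1)$ and a sequence $L_m\in(0,\infty]$ with $L_m\to\infty$. A test has \emph{level $\alpha$ on $\mathcal C_{L_m}$} if
\[
\sup_{P'\in\mathcal C_{L_m}}\alpha_m(P')\le\alpha\quad\text{for every }m,
\]
and likewise for $\mathcal S_{L_m}$. The number $L_m$ is the smoothness bound on which the test may rely, and $L_m=\infty$ means that no bound is known. The type-II error probability is evaluated at a fixed pair $(P,Q)$. We always assume that $P\in\mathcal S_\infty$, that $Q$ has a Lebesgue density $q$, and that $D(P\|Q)<\infty$. In particular, $\Lambda\coloneqq\log(p/q)$ is $P$-integrable. Except in Theorem~\ref{thm:ksd} and Corollary~\ref{cor:iff}, we also assume
\[
n/m\to\rho\in[0,\infty),\qquad \sqrt{L_m}/N\to\ell\in[0,\infty].
\]
The cost of making both samples resemble a distribution $R$ is
\[
J(R)\coloneqq D(R\|Q)+\rho D(R\|P),
\]
where the second term is omitted if $\rho=0$.

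\subsection{Related Results}

Three lines of work are closest to this problem.
\begin{itemize}
\item Weighted kernels can make the Stein kernel bounded while preserving separation \cite{Barp,LiuBriol}, and we use this device below. Once the bound is known, concentration gives a valid threshold. The sequential test of \cite{Martinez} instead takes as input a function that bounds the Stein kernel from below. In both cases the bound is global information on $P$, which is not contained in the scores at the sample points.
\item Score based discrepancies are nearly blind to the weights of well separated mixture components \cite{Wenliang}. The resulting loss of power of the KSD test is quantified in \cite{LiuDuncan}. Those results concern particular statistics and multimodal models, whereas our main converse concerns all score based tests and uses only log-concave models.
\item Stein's identity acquires a boundary term for truncated densities, and \cite{Xu} modifies the KSD for a known bounded domain. All our models have full support. Truncated distributions arise here as limits of models that a valid test cannot exclude.
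\end{itemize}
The idea of hiding a large contribution to an expectation in a rare event goes back to Bahadur and Savage \cite{Bahadur}. We smooth a convex constraint by its Moreau-Yosida envelope, as is done for sampling in \cite{Brosse}.

\section{Preliminary Results}
\label{sec:prelim}

Let $k(x,x')=e^{-|x-x'|^2/2}$, on $\R^d$ or $\R^{2d}$, with reproducing kernel Hilbert space $\mathcal H_k$ and MMD $d_k$. The metric $d_k$ metrizes weak convergence of probability measures \cite{Sriperumbudur}. Since $k(x,x)=1$, the expected squared MMD between a distribution and its empirical measure on $m$ points is at most $1/m$. Between two independent empirical measures of the same distribution, it is at most $1/n+1/m$.

The first lemma is a form of the large deviation argument of \cite{Zhu} that allows more than one limit point.

\begin{lemma}
\label{lem:sanov}
Fix $P$, $Q$, a nonrandomized test, and a set $\mathcal R$ of distributions. Suppose that whenever accepted samples satisfy $\hat Q_m\to R$ weakly along a subsequence and $R$ has a density, we have $R\in\mathcal R$ and, if $\rho>0$, also $\hat P_n\to R$. Then
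\[
\liminf_{m\to\infty}-\frac1m\log\beta_m(P,Q)\ge\inf_{R\in\mathcal R}J(R).
\]
\end{lemma}
\begin{IEEEproof}
Let $\rho>0$ and $I(R',R)=\rho D(R'\|P)+D(R\|Q)$. Let $F_j$ be the weak closure of the set of pairs $(\hat P_n,\hat Q_m)$ of accepted samples with $m\ge j$. By the extended Sanov's theorem \cite[Theorem~8]{Zhu}, the limit inferior is at least $\inf_{F_j}I$ for every $j$. Suppose it is less than some finite $t$. The sublevel sets of $I$ are compact \cite{Dembo}, so the nested nonempty sets $F_j\cap\{I\le t\}$ have a common point $(R',R)$. This point is a limit of accepted pairs along a subsequence, and $R\ll Q$. Hence $R'=R\in\mathcal R$ and $J(R)\le t$. For $\rho=0$, apply the same argument to $\hat Q_m$ alone with Sanov's theorem.
\end{IEEEproof}

The second lemma transfers validity for one model into a converse for another.

\begin{lemma}
\label{lem:change}
Let $D(R\|P)$ and $D(R\|Q)$ be finite. Let $P_m\in\mathcal S_\infty$ and Borel sets $G_m$ satisfy
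\[
s_{p_m}=s_p\text{ on }G_m,\qquad P_m(\cdot\,|G_m)=R(\cdot\,|G_m),\qquad R(G_m)^N\to1.
\]
If a score based test has $\liminf_m\big(P_m(G_m)^N-\alpha_m(P_m)\big)>0$, then
\[
\limsup_{m\to\infty}-\frac1m\log\beta_m(P,Q)\le J(R).
\]
\end{lemma}
\begin{IEEEproof}
Let $t_m(z^N)$ be the acceptance probability when the test is given the scores of $P$. Let $v_m$ be its mean under $R(\cdot\,|G_m)^N$, and put $\pi_m=P_m(G_m)^N$. When all points lie in $G_m$, the models $P_m$ and $P$ give the test the same input. Therefore $\alpha_m(P_m)\ge\pi_m(1-v_m)$, and $v_m\ge\pi_m-\alpha_m(P_m)$. It follows that $\E_{R^N}t_m\ge R(G_m)^Nv_m\ge\eta$ for some $\eta>0$ and all large $m$.

Let $W_m$ be the log-likelihood ratio of $R^N$ to $P^n\times Q^m$. By the law of large numbers, $W_m/m\to J(R)$ in probability under $R^N$. For every $\epsilon>0$,
\[
\beta_m(P,Q)\ge\E_{R^N}\big[t_me^{-W_m}\big]\ge e^{-m(J(R)+\epsilon)}(\eta-o(1)),
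\]
which proves the claim.
\end{IEEEproof}

The next lemma is the source of the constant $c_0$ in the achievability result. Its proof is in Appendix~\ref{app:clip}.

\begin{lemma}[Clipping Inequality]
\label{lem:clip}
Let $P\in\mathcal S_L$ with $L<\infty$. Let $g:\R^d\to\R^d$ be $C^1$, with $|g|\le1$ and with Jacobian of operator norm at most $A$. Then $\E_P[g\cdot s_p+\dv g]=0$. Moreover, if $\tau\ge dA$ and $P(|g\cdot s_p|>\tau)\le\theta$, then for either sign,
\[
\E_P(\pm g\cdot s_p-\tau)_+\le c_0\big(\sqrt L\,\theta+A\sqrt{d\theta}\big).
\]
\end{lemma}

The Cauchy-Schwarz inequality alone would give $\sqrt{dL\theta}$. With $\theta$ of order $1/m$, that bound vanishes only for $L=o(m)$, while the bound of Lemma~\ref{lem:clip} vanishes for $L=o(m^2)$.

For a model $P'$, let $\Gamma_{P'}$ be the distribution of $(x,s_{p'}(x))$ with $x\sim P'$. The last lemma, proved in Appendix~\ref{app:closure}, describes the relevant limits of these distributions.

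\begin{lemma}
\label{lem:closure}
Let $P\in\mathcal S_\infty$ and let $R$ have a density. Suppose that $P_m\in\mathcal C_\infty$ and that $\Gamma_{P_m}$ converges weakly to the distribution of $(x,s_p(x))$ with $x\sim R$. Then $R=P(\cdot\,|K)$ for a nonempty open convex set $K$.
\end{lemma}

\section{Optimal Error Exponent for Log-Concave Models}
\label{sec:lc}

Throughout, $K$ denotes a nonempty open convex subset of $\R^d$. Put
\[
P_K=P(\cdot\,|K),\qquad b_P(K)=\frac1{P(K)}\int_{\partial K}p\,d\sigma,
\]
where $\sigma$ is the $(d-1)$-dimensional Hausdorff measure. Note that $b_P(K)=0$ only for $K=\R^d$, and that
\begin{equation}
\label{eq:JK}
J(P_K)=\frac{\E_P[\Lambda\mathbf 1_K]}{P(K)}-(1+\rho)\log P(K).
\end{equation}
For $h\in[0,\infty]$, define
\[
E(h)=\inf\{J(P_K):b_P(K)\le h\},\qquad E^\circ(h)=\inf\{J(P_K):b_P(K)<h\text{ or }K=\R^d\}.
\]

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, let $h=c_0\,\ell\log(1/\alpha)$.
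\begin{enumerate}
\item[a)] If a score based test satisfies $\limsup_m\sup_{P'\in\mathcal C_{L_m}}\alpha_m(P')\le\alpha$, then for all $P\in\mathcal C_\infty$ and all $Q$,
\[
\limsup_{m\to\infty}-\frac1m\log\beta_m(P,Q)\le E^\circ(h).
\]
\item[b)] There is a score based test of level $\alpha$ on $\mathcal C_{L_m}$ such that, for all $P\in\mathcal C_\infty$ and all $Q$,
\[
\liminf_{m\to\infty}-\frac1m\log\beta_m(P,Q)\ge E(h).
\]
\item[c)] The two bounds coincide if $\ell\in\{0,\infty\}$, and equal $D(P\|Q)$ if $\ell=0$. For $0<\ell<\infty$ and each $(P,Q)$, they coincide for all but countably many $\alpha$.
\end{enumerate}
\end{theorem}

\subsection{Converse}

\begin{IEEEproof}[Proof of Parts a) and c)]
We first reduce to bounded sets. Let $B_r$ be the open ball of radius $r$ about the origin and let $K_r=K\cap B_r$. Then $\partial K_r\subset\partial K\cup\partial B_r$. Since $p$ is integrable, $\int_{\partial B_r}p\,d\sigma\to0$ along some sequence $r\to\infty$. Along this sequence, $b_P(K_r)$ is finite, $\limsup b_P(K_r)\le b_P(K)$, and $J(P_{K_r})\to J(P_K)$ by (\ref{eq:JK}).

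In particular, $E^\circ(\infty)=E(\infty)$. Clearly $E^\circ(0)=E(0)=D(P\|Q)$. For $0<h<\infty$, the number $E^\circ(h)$ is the left limit at $h$ of the nonincreasing function $E$, which has at most countably many jumps. This proves c).

For a), the set $K=\R^d$ is handled by Lemma~\ref{lem:change} with $P_m=R=P$ and $G_m=\R^d$. It remains to prove the bound $J(P_K)$ for every bounded $K$ with $b_P(K)<h$, so we may assume $\ell>0$. Choose a finite $L_0$ with $P\in\mathcal C_{L_0}$, and put
\begin{equation}
\label{eq:M}
M=\min\{L_m,N^4\}-L_0,\qquad\text{so that}\quad \sqrt M/N\to\ell .
\end{equation}
For large $m$, define the model
\[
p_m(x)\propto p(x)\exp\big(-\tfrac M2\dist(x,K)^2\big).
\]
The function $\frac12\dist(\cdot,K)^2$ is convex and has a $1$-Lipschitz gradient. Hence $P_m\in\mathcal C_{L_m}$. Moreover, $s_{p_m}=s_p$ on $K$ and $P_m(\cdot\,|K)=P_K$.

Let $V(t)=P(0<\dist(x,K)\le t)$. As $K$ is bounded and $p$ is continuous, the local Steiner formula \cite[Chapter~4]{Schneider} gives $V(t)/t\to\int_{\partial K}p\,d\sigma$ as $t\to0$. In particular, $V(t)/t$ is bounded on $(0,\infty)$. The unnormalized mass outside $K$ is
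\[
I_M=\int_{K^c}p(x)e^{-M\dist(x,K)^2/2}\,dx=\int_0^\infty V(u/\sqrt M)\,ue^{-u^2/2}\,du .
\]
Since $\int_0^\infty u^2e^{-u^2/2}du=1/c_0$, dominated convergence yields $\sqrt M I_M\to P(K)b_P(K)/c_0$. Therefore,
\[
P_m(K)^N=\Big(1+\frac{I_M}{P(K)}\Big)^{-N}\longrightarrow\exp\Big(-\frac{b_P(K)}{c_0\ell}\Big)>\alpha,
\]
where the inequality is the condition $b_P(K)<h$. Lemma~\ref{lem:change} with $G_m=K$ and $R=P_K$ completes the proof.
\end{IEEEproof}

\subsection{An Optimal Test}
\label{sec:test}

Write $s$ for the score supplied to the test, and let
\[
\omega(x)=(1+|x|^2)^{-1/2},\qquad\tau=dm^{1/4}.
\]
Call a point $x$ \emph{steep} if $\omega(x)|s(x)|>\tau$. For a fixed $P\in\mathcal S_\infty$ the function $\omega|s_p|$ is bounded, so no point of $\R^d$ is steep once $m$ is large.

Let $\mathcal G$ be the set of smooth, compactly supported fields $g:\R^d\to\R^d$ with $|g|\le1$. Fix $g_1,g_2,\ldots\in\mathcal G$ such that, for each integer $r$, those supported in the closure of $B_r$ are $C^1$-dense among the members of $\mathcal G$ supported there. Let $A_j\ge1$ bound both the operator norm of the Jacobian of $g_j$ and the function $1/\omega$ on the support of $g_j$. Set
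\[
\delta=\frac{\alpha}{3m^{1/8}},\qquad\bar\theta=\frac1N\log\frac1{\alpha-2\delta},\qquad\eta^2=\frac{4\tau^2\log^3m}{m\delta},\qquad\mathcal I_m=\{j:\max\{j,A_j\}\le\log m\}.
\]
Let $\hat\Gamma_m$ be the empirical measure of the pairs $(y_i,s(y_i))$. The test accepts $H_0$ if and only if the following three conditions hold.
\begin{itemize}
\item({\bf T1}) Either $n=0$, or $d_k^2(\hat P_n,\hat Q_m)\le(1/n+1/m)/\delta$.
\item({\bf T2}) $\inf_{P'\in\mathcal C_\infty}d_k^2(\Gamma_{P'},\hat\Gamma_m)\le1/(m\delta)$.
\item({\bf T3}) Either $L_m=\infty$, or one of the $N$ points is steep, or for all $j\in\mathcal I_m$,
\begin{equation}
\label{eq:T3}
\Big|\frac1m\sum_{i=1}^m(g_j\cdot s+\dv g_j)(y_i)\Big|\le c_0\sqrt{L_m}\,\bar\theta+\sqrt{d\bar\theta}\,\log m+\eta .
\end{equation}
\end{itemize}
The infimum in {\bf T2} is a squared distance to a fixed subset of $\mathcal H_k$. It is therefore continuous in the input, and the test is measurable.

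\begin{IEEEproof}[Proof of Part b)]
We first verify the level. Let $P=Q\in\mathcal C_{L_m}$. By Markov's inequality, each of {\bf T1} and {\bf T2} fails with probability at most $\delta$. It suffices to show that {\bf T3} fails with probability at most $\alpha-2\delta$ when $L_m<\infty$. Let $\theta$ be the $P$-probability of the set of steep points.

If $\theta>\bar\theta$, a failure requires all $N$ points to avoid this set. This has probability at most $e^{-N\bar\theta}=\alpha-2\delta$.

If $\theta\le\bar\theta$, put $U_j=[g_j\cdot s]_{A_j\tau}+\dv g_j$ for $j\in\mathcal I_m$. Every point with $|g_j\cdot s|>A_j\tau$ is steep. By Lemma~\ref{lem:clip},
\[
|\E_PU_j|=\big|\E_P(-g_j\cdot s-A_j\tau)_+-\E_P(g_j\cdot s-A_j\tau)_+\big|\le c_0\sqrt{L_m}\,\bar\theta+\sqrt{d\bar\theta}\,\log m,
\]
because both expectations lie between zero and the right-hand side. When {\bf T3} fails, no point is steep, so the average in (\ref{eq:T3}) is the average of $U_j$. For some $j\in\mathcal I_m$, this average must then differ from its mean by more than $\eta$. We have $|U_j|\le2\tau\log m$ and $|\mathcal I_m|\le\log m$. Chebyshev's inequality and a union bound show that this happens with probability at most $\delta\le\alpha-2\delta$.

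We now fix $P\in\mathcal C_\infty$ and apply Lemma~\ref{lem:sanov}. Suppose that accepted samples satisfy $\hat Q_m\to R$ along a subsequence, where $R$ has a density. If $\rho>0$, then {\bf T1} gives $\hat P_n\to R$. Since $s_p$ is continuous, $\hat\Gamma_m$ converges to the distribution of $(x,s_p(x))$ with $x\sim R$. By {\bf T2}, so does $\Gamma_{P_m}$ for some $P_m\in\mathcal C_\infty$. Lemma~\ref{lem:closure} gives $R=P_K$ for some $K$.

It remains to show $b_P(K)\le h$ when $\ell<\infty$. For large $m$, the number $L_m$ is finite and no point is steep, so (\ref{eq:T3}) holds. Its right-hand side tends to $h$, and each $j$ eventually belongs to $\mathcal I_m$. The function $g_j\cdot s_p+\dv g_j$ is bounded and continuous. Convex open sets have locally Lipschitz boundary, so the divergence theorem gives
\[
h\ge\big|\E_{P_K}[g_j\cdot s_p+\dv g_j]\big|=\frac1{P(K)}\Big|\int_K\dv(pg_j)\,dx\Big|=\frac1{P(K)}\Big|\int_{\partial K}p\,g_j\cdot\nu\,d\sigma\Big|,
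\]
where $\nu$ is the outer unit normal. By density, this holds for every $g\in\mathcal G$. The supremum over $\mathcal G$ of the last integral is the total variation of the vector measure $p\nu\,d\sigma$ on $\partial K$, which is $\int_{\partial K}p\,d\sigma$. Hence $b_P(K)\le h$.
\end{IEEEproof}

\begin{example}
\label{ex:gauss}
Let $P=\mathcal N(0,I_d)$ and $Q=\mathcal N(\mu e,I_d)$, with $\mu>0$ and $|e|=1$. Then $D(P\|Q)=\mu^2/2$, and (\ref{eq:JK}) becomes
\[
J(P_K)=\frac{\mu^2}2-\mu\,\E_{P_K}[e\cdot x]-(1+\rho)\log P(K).
\]
Among sets with $P(K)=\bar\Phi(a)$, the half-space $\{e\cdot x>a\}$ maximizes $\E_{P_K}[e\cdot x]$. It also minimizes $b_P(K)$, by the Gaussian isoperimetric inequality \cite{Borell}. Both quantities then equal $\lambda(a)\coloneqq\phi(a)/\bar\Phi(a)$, which increases continuously from $0$ to $\infty$. Hence, in every dimension and for all $h>0$,
\[
E(h)=E^\circ(h)=\frac{\mu^2}2-\sup_{a:\,\lambda(a)\le h}f(a),\qquad f(a)=\mu\lambda(a)+(1+\rho)\log\bar\Phi(a).
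\]
We have $f(-\infty)=0$ and $f'(a)=\lambda(a)\big(\mu(\lambda(a)-a)-1-\rho\big)$. The mean residual life $\lambda(a)-a$ decreases strictly from $\infty$ to $0$. Thus $f$ increases strictly up to the point $a_*$ with $\lambda(a_*)-a_*=(1+\rho)/\mu$, and decreases afterwards. It follows that
\begin{equation}
\label{eq:strict}
E^\circ(h)<D(P\|Q)\quad\text{for all }h>0,\ \mu>0,\text{ and }\rho<\infty.
\end{equation}
Also, $E$ is strictly decreasing on $(0,\lambda(a_*))$. For $0<\ell<\infty$ the optimal exponent therefore varies with $\alpha$, in contrast to the Chernoff-Stein lemma.

Finally, let $\rho=0$ and $\ell=\infty$. Substituting $\bar\Phi=\phi/\lambda$ gives
\[
E(\infty)=\tfrac12(\mu-a_*)^2-1+\log\big(\sqrt{2\pi}\,\lambda(a_*)\big).
\]
Since $\lambda(a)-a=1/a+O(a^{-3})$ as $a\to\infty$, we have $a_*=\mu+O(1/\mu)$, and
\[
E(\infty)=\log\mu+\tfrac12\log(2\pi)-1+o(1),\qquad\mu\to\infty.
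\]
\end{example}

\section{General Models with Lipschitz Score}
\label{sec:lip}

We now drop log-concavity. The transition again takes place when $L_m$ is of order $m^2$.

\subsection{A Clipped Kernel Stein Discrepancy Test}

With $\omega$, $\tau$, and steep points as in Section~\ref{sec:test}, define
\[
\xi(x)=[\omega(x)s(x)]_\tau\,k(x,\cdot)+\nabla_x\big(\omega(x)k(x,\cdot)\big)\in\mathcal H_k^d,\qquad S_m=\Big\|\frac1m\sum_{i=1}^m\xi(y_i)\Big\|_{\mathcal H_k^d}.
\]
Without clipping, $S_m$ is the KSD for the kernel $\omega(x)k(x,x')\omega(x')$. Its square is a V-statistic that can be computed in $\mathcal O(m^2)$ time. Let $F$ be the number of steep observations and put $\hat\theta=2(F+\log(2/\alpha))/m$. The test uses no draws from $P$ and accepts if
\begin{equation}
\label{eq:ksd}
S_m\le3\tau\sqrt{\frac{2d}{\alpha m}}+2d\Big(\sqrt{L_m}\,\hat\theta+\sqrt{d\hat\theta}\Big).
\end{equation}

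\begin{theorem}
\label{thm:ksd}
The test (\ref{eq:ksd}) has level $\alpha$ on $\mathcal S_{L_m}$. If $L_m\to\infty$ and $L_m=o(m^2)$, then for all $P\in\mathcal S_\infty$ and all $Q$ as in Section~\ref{sec:problem},
\[
\lim_{m\to\infty}-\frac1m\log\beta_m(P,Q)=D(P\|Q).
\]
\end{theorem}
\begin{IEEEproof}
For the level, we may assume $L_m<\infty$. Let $P=Q\in\mathcal S_{L_m}$, let $\theta$ be the probability of a steep point, and let $\xi^0$ be $\xi$ without clipping. The $i$th coordinate of $\xi^0(x)$, evaluated at $z$, is $(g\cdot s+\dv g)(x)$ for $g=\omega k(\cdot,z)e_i$. Hence $\E_P\xi^0=0$ by Lemma~\ref{lem:clip}. The same lemma, with $g=\omega e_i$ and $A=1$, gives
\[
\|\E_P\xi\|\le\sum_{i=1}^d\E_P(\omega|s_i|-\tau)_+\le2d\big(\sqrt{L_m}\,\theta+\sqrt{d\theta}\big).
\]
Since $\E e^{-F}\le e^{-m\theta/2}$, Markov's inequality shows that $\hat\theta<\theta$ has probability at most $\alpha/2$. Next, $\|\xi(x)\|\le\sqrt d\,\tau+1+\sqrt d\le3\sqrt d\,\tau$. By Chebyshev's inequality, $S_m$ exceeds $\|\E_P\xi\|+3\tau\sqrt{2d/(\alpha m)}$ with probability at most $\alpha/2$. The level follows.

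Now fix $P\in\mathcal S_\infty$. For large $m$, we have $F=0$ and $\xi=\xi^0$ for every sample, and the threshold in (\ref{eq:ksd}) tends to zero. For each $z$, the function $x\mapsto\xi^0(x)(z)$ is bounded and continuous, and its sample average has norm at most $S_m$. Every weak limit $R$ of accepted empirical measures thus satisfies $k*\Upsilon=0$, where $\Upsilon$ is the vector-valued tempered distribution
\[
\langle\Upsilon,f\rangle=\E_R[\omega fs_p+\nabla(\omega f)].
\]
It is the sum of a finite measure and the gradient of a finite measure, so its Fourier transform is a continuous function. The Fourier transform of the Gaussian has no zeros, and hence $\Upsilon=0$. As $\omega$ is smooth and positive, $\E_R[fs_p+\nabla f]=0$ for all $f\in C_c^\infty$, and by approximation for all $f\in C_c^1$. Replacing $f$ by $f/p$ gives $\int\nabla f\,dR/p=0$. So $dR/p$ is a multiple of Lebesgue measure, that is, $R=P$. Lemma~\ref{lem:sanov} with $n=0$ and $\mathcal R=\{P\}$ gives the lower bound on the exponent. The Chernoff-Stein lemma gives the upper bound.
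\end{IEEEproof}

\begin{corollary}
\label{cor:iff}
Let $n=O(m)$ and $L_m\to\infty$. A score based test of level $\alpha$ on $\mathcal S_{L_m}$ with exponent $D(P\|Q)$ for all $P\in\mathcal S_\infty$ and all $Q$ as in Section~\ref{sec:problem} exists if and only if $L_m=o(m^2)$. The same holds with $\mathcal C$ in place of $\mathcal S$. If $L_m\ne o(m^2)$, then every score based test with exponent $\mu^2/2$ for one of the pairs in Example~\ref{ex:gauss} satisfies
\[
\limsup_{m\to\infty}\sup_{P'\in\mathcal C_{L_m}}\alpha_m(P')=1.
\]
\end{corollary}
\begin{IEEEproof}
Sufficiency is Theorem~\ref{thm:ksd}, and necessity follows from the last claim. Suppose the limit superior in that claim is at most some $\alpha'\in(0,1)$. Pass to a subsequence on which $n/m\to\rho<\infty$ and $\sqrt{L_m}/N\to\ell>0$. The proof of Theorem~\ref{thm:main}a) applies along this subsequence at level $\alpha'$. By (\ref{eq:strict}), it bounds the exponent strictly below $\mu^2/2$, a contradiction.
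\end{IEEEproof}

\subsection{Reduction to the Two-Sample Exponent}

Let $R_*$ have density proportional to $p^{\rho/(1+\rho)}q^{1/(1+\rho)}$. Then $J(R)=(1+\rho)D(R\|R_*)+D_\rho$, where
\[
D_\rho\coloneqq-(1+\rho)\log\int p^{\rho/(1+\rho)}q^{1/(1+\rho)}\,dx=\min_RJ(R).
\]
For $\rho>0$, this is the exponent of the MMD based two-sample test in \cite[Theorem~9]{Zhu}, normalized by $m$ instead of $n+m$. That test has level $\alpha$ for every model and uses no scores. Note also that $D_0=0$.

\begin{theorem}
\label{thm:useless}
Under the assumptions of Section~\ref{sec:problem}, let $\ell=\infty$. Every score based test with $\limsup_m\sup_{P'\in\mathcal S_{L_m}}\alpha_m(P')<1$ satisfies
\[
\limsup_{m\to\infty}-\frac1m\log\beta_m(P,Q)\le D_\rho
\]
for all $P\in\mathcal S_\infty$ and all $Q$. In particular, if $n=o(m)$, its exponent is zero for every such pair.
\end{theorem}
\begin{IEEEproof}
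For an integer $t\ge1$, partition $\R^d$ into the dyadic cubes of side $2^{-t}$ in $[-t,t)^d$ and the complement of $[-t,t)^d$. Let $\Lambda_t$ be the conditional expectation of $\Lambda$ under $P$ given this partition. Define
\[
u=-\frac{\Lambda_t}{1+\rho},\qquad Z_t=\E_Pe^u,\qquad dR_t=\frac{e^u}{Z_t}\,dP.
\]
Since $\E_{R_t}\Lambda=\E_{R_t}\Lambda_t$, we have $J(R_t)=-(1+\rho)\log Z_t$. Martingale convergence and Fatou's lemma give $\liminf_tZ_t\ge\E_Pe^{-\Lambda/(1+\rho)}$, so $\limsup_tJ(R_t)\le D_\rho$.

Fix $t$, choose a finite $L_0$ with $P\in\mathcal S_{L_0}$, and take $M$ as in (\ref{eq:M}). Let $u_\epsilon$ be the convolution of $u$ with a standard mollifier supported in $B_\epsilon$. Its Hessian has norm at most $C/\epsilon^2$, where $C>0$ does not depend on $\epsilon$. Choose $\epsilon=\sqrt{C/M}=o(1/N)$ and let $p_m\propto pe^{u_\epsilon}$, so that $P_m\in\mathcal S_{L_m}$. Let $G_m$ be the set of points at distance more than $\epsilon$ from the boundaries of the cubes. On $G_m$, the function $u_\epsilon$ equals $u$ and is locally constant. The set $G_m^c$ has volume $O(\epsilon)$ and lies in a fixed compact set, on which the densities of $P_m$ and $R_t$ are uniformly bounded. Therefore $P_m(G_m)^N\to1$ and $R_t(G_m)^N\to1$. Lemma~\ref{lem:change} bounds the exponent by $J(R_t)$, and letting $t\to\infty$ completes the proof.
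\end{IEEEproof}

\subsection{Remarks}

\subsubsection{Strong log-concavity} The models in the proof of Theorem~\ref{thm:main}a) are at least as strongly log-concave as $P$. In Example~\ref{ex:gauss} and Corollary~\ref{cor:iff}, the converse therefore holds even if validity is required only for $1$-strongly log-concave models. In that case $L_m$ bounds the condition number.

\subsubsection{More information at the sample points} Those models are proportional to $p$ on the open set $K$. Hence Theorem~\ref{thm:main}a) also covers tests that see an unnormalized density and its derivatives at the $N$ points, provided that validity is required for every value of the normalization constant.

\subsubsection{Information away from the sample points} Our converses do not apply to tests that evaluate the model elsewhere, such as the test of \cite{LiuDuncan}. Nor do they apply to tests that are given further analytic information on $P$.

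\section{Conclusion and Discussion}
\label{sec:conclusion}

For score based tests with $O(m)$ draws from the model, an exact level constraint is compatible with the universal exponent $D(P\|Q)$ precisely when the known Lipschitz bound is $o(m^2)$. For log-concave models, we have also determined the loss beyond this range, apart from countably many levels in the critical regime. The loss comes from convex truncations of the model whose smoothed boundary the sample misses with probability larger than $\alpha$.

Two questions remain. Condition {\bf T2} involves an infimum over all log-concave models, and we do not know whether a quadratic-time test attains $E(h)$ for $h>0$. We have also not determined the optimal exponent without log-concavity when $0<\ell<\infty$.

\appendices

\section{Proof of Lemma~\ref{lem:clip}}
\label{app:clip}

Write $s=s_p$ and $\E=\E_P$. Let $\chi_r$ be smooth and compactly supported, with $0\le\chi_r\le1$, $\chi_r=1$ on $B_r$, and $|\nabla\chi_r|\le1/r$. For a locally Lipschitz field $G$, integration by parts gives
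\[
\E\big[\chi_r^2(s\cdot G+\dv G)\big]=-2\E[\chi_r\nabla\chi_r\cdot G].
\]
Take $G=s$. Since $|\dv s|\le dL$ almost everywhere, $X_r=\E[\chi_r^2|s|^2]$ satisfies $X_r\le dL+2\sqrt{X_r}/r$. Letting $r\to\infty$ yields
\begin{equation}
\label{eq:fisher}
\E|s|^2\le dL.
\end{equation}
By dominated convergence, every bounded locally Lipschitz field $G$ with $\E|\dv G|<\infty$ then satisfies
\begin{equation}
\label{eq:stein}
\E[s\cdot G+\dv G]=0.
\end{equation}
The choice $G=g$ proves the first claim.

For the second claim, it suffices to treat the positive sign. We use a solution of the Stein equation of the half-normal distribution (cf.\ \cite{Dobler}). Let
\[
\psi(u)=1-2e^{u^2/2}\bar\Phi(u)\ \text{ for }u>0,\qquad\psi(u)=0\ \text{ for }u\le0.
\]
For $u>0$ we have $\psi'(u)=c_0-u(1-\psi(u))$. Together with $\bar\Phi(u)\le\phi(u)/u$, this gives
\begin{equation}
\label{eq:psi}
0\le\psi'(u)\le c_0,\qquad0\le\psi(u)\le1,\qquad u\psi(u)-\psi'(u)=u-c_0.
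\end{equation}
Put $u=(g\cdot s-\tau)/\sqrt L$ and $G=\psi(u)g$. This field is bounded and locally Lipschitz. Almost everywhere,
\[
|g\cdot\nabla u|\le\sqrt L+A|s|/\sqrt L,
\]
so $\dv G$ is integrable by (\ref{eq:fisher}). On $\{u\le0\}$, both $G$ and $\dv G$ vanish almost everywhere. On $\{u>0\}$, we use $\tau+\dv g\ge0$ and (\ref{eq:psi}) to obtain
\begin{align*}
s\cdot G+\dv G&=\psi(u)\big(\sqrt L\,u+\tau+\dv g\big)+\psi'(u)\,g\cdot\nabla u\\
&\ge\sqrt L\,\big(u\psi(u)-\psi'(u)\big)-c_0A|s|/\sqrt L\\
&=\sqrt L\,(u-c_0)-c_0A|s|/\sqrt L .
\end{align*}
Taking expectations and applying (\ref{eq:stein}),
\[
\E(g\cdot s-\tau)_+=\sqrt L\,\E u_+\le c_0\sqrt L\,P(u>0)+\frac{c_0A}{\sqrt L}\,\E\big[|s|\mathbf 1_{\{u>0\}}\big].
\]
Here $P(u>0)\le\theta$. The last expectation is at most $\sqrt{dL\theta}$ by (\ref{eq:fisher}) and the Cauchy-Schwarz inequality. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:closure}}
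\label{app:closure}

Taking first marginals shows that $P_m\to R$ weakly. If log-concave densities converge in distribution to a density, then the limit has a log-concave version and the densities converge to it almost everywhere \cite[Proposition~2]{Cule}. Let $r$ be this version for $R$, and let $K$ be the interior of the convex set $\{r>0\}$. Then $R(K)=1$.

The finite concave functions $w_m=\log p_m$ converge to $w=\log r$ on a dense subset of $K$. They therefore converge to $w$ uniformly on compact subsets of $K$ \cite[Theorem~10.8]{Rockafellar}.

Fix $x\in K$. Since $r>0$ on $K$ and $s_p$ is continuous, every neighborhood of $(x,s_p(x))$ has positive mass under the limit of $\Gamma_{P_m}$. Each $\Gamma_{P_m}$ is carried by the graph of $\nabla w_m$. By the portmanteau theorem, there are points $x_m\to x$ with $\nabla w_m(x_m)\to s_p(x)$. For every $z\in K$, concavity gives
\[
w_m(z)\le w_m(x_m)+\nabla w_m(x_m)\cdot(z-x_m).
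\]
In the limit, $w(z)\le w(x)+s_p(x)\cdot(z-x)$. Thus $\nabla w=s_p$ wherever $w$ is differentiable, which is almost everywhere on $K$. The locally Lipschitz function $w-\log p$ has zero gradient almost everywhere on the connected open set $K$, so it is constant there. Hence $R=P(\cdot\,|K)$. \hfill$\blacksquare$

\end{document}
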